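# BAGGING A MODEL SELECTION CRITERION IN GAUSSIAN REGRESSION: WHEN DOES SELECTING BECOME MIXING?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bagging is often used to stabilize model selection, but in the simulations of Yang (2003) it mostly helped BIC and sometimes hurt AIC. We show that, for Gaussian linear models, the outcome is governed by the penalty used on the resamples.

Suppose the predictors and the response are jointly Gaussian with mean zero and unknown covariance. Let the candidate models have dimension at most $n/8$, with at most $K_0$ of any one dimension, where $1+\log K_0$ is at most a small multiple of $n$. Select a model on each of two or more random half-samples by a criterion that is unbiased for the full-sample prediction error, refit on all the data, and average. The prediction error is then at most $1+C(1+\log K_0)/n$ times that of the best full-sample least squares estimator. This order is optimal, is $1/n$ for nested models, and cannot be guaranteed by any selection rule. For a fixed design with known variance and the parametric bootstrap, the best leading constant in an oracle inequality for the bagged criterion with penalty $\lambda$ per parameter is $\max\{\lambda-2,1/(\lambda-2)\}$ if $\lambda>2$, and infinite otherwise. Thus the right penalty is 3, and AIC lies exactly at the point of breakdown.

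*Key words and phrases:* AIC, bagging, model averaging, model selection, oracle inequality, random design.

## 1. Introduction

Given several regression models, one may select one of them or mix their estimators. Bagging (Breiman (1996)) lies between the two: it repeats the selection on resampled data and averages the results. Yang (2003) compared selection, bagging and his mixing method ARM in linear regression with a random design. That study left two gaps.

The first concerns the benchmark. ARM computes weights by splitting the data and applies them to estimators fitted on the whole sample. Its risk bound, however, is for a variant, and compares it with estimators fitted on half of the sample. Later aggregation theory obtained leading constant one and the optimal remainder $(\log K)/n$ for $K$ candidates (Tsybakov (2003), Juditsky, Rigollet and Tsybakov (2008), Lecué and Rigollet (2014), Høgsgaard, Rebeschini and Wegel (2026)). There the candidates are fixed or fitted on separate data. The bounds of Maillard, Arlot and Lerasle (2021) and Cui and Yang (2026) also refer to the fitting subsample. This matters: holding out $n_2$ observations costs a model of dimension $d$ about $dn_2/n^2$ in risk, while the weights cost $(\log K)/n_2$. The best compromise gives $\sqrt{d\log K}/n$.

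Full-sample bounds with the optimal remainder are known for a fixed design with known variance (Leung and Barron (2006), Bellec (2018)), where the logarithm can be removed for nested models (Bellec and Yang (2020)). With unknown variance, the bound of Giraud (2008) has leading constant above one. So does the random design bound of Baraud (2002). For a Gaussian random design, Breiman and Freedman (1983) proved asymptotic optimality of an unbiased criterion, and the bounds of Leeb (2008) give a remainder of order $\sqrt{(\log K)/n}$.

The second gap concerns bagging itself. Yang found that it improved BIC except at the lowest noise level, but made AIC worse at every noise level in one experiment, and he left this unexplained. AIC is known to favor large models on bootstrap samples (Wagenmakers, Farrell and Ratcliff (2004), Janitza, Binder and Boulesteix (2016)). Bagging has also been analyzed for threshold rules (Bühlmann and Yu (2002)) and for realizable classification (Larsen (2023)). We know of no result that identifies when a bagged criterion matches the best model.

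This paper addresses both gaps for Gaussian linear models. Under the conditions in the abstract, a bagged criterion matches the best *full-sample* least squares estimator with leading constant one and the optimal remainder. The variance and the design covariance are unknown, no model need be correct, and the dimensions may be proportional to $n$. To our knowledge, no method was known to do this under a random design. For a fixed design with known variance, we then find the exact leading constant of the parametrically bagged criterion for every penalty.

Section 2 gives the setup. Section 3 presents the algorithm and its risk bound, and Section 4 treats AIC and related criteria. Section 5 contains concluding remarks, and Section 6 the proofs.

## 2. Problem Setup

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(\mathbf X,Y)$, where $Y=f(\mathbf X)+\varepsilon$.

**Condition 1:** $\mathbf X$ is a Gaussian vector with mean zero, $f$ is linear, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $\mathbf X$, with $\sigma>0$.

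The covariance of $\mathbf X$, $f$ and $\sigma$ are unknown, and the number of predictors is arbitrary. Write $\|\cdot\|$ for the norm of $L_2(P_{\mathbf X})$. The risk of an estimator is $R(\hat f)=E\|\hat f-f\|^2$, and its prediction error is $\sigma^2+R(\hat f)$.

Model $k$, $1\le k\le K$, is a $d_k$-dimensional space $V_k$ of linear functions of $\mathbf X$, such as the span of a subset of the predictors. Let $\hat f_k$ be its least squares estimator from all $n$ observations. Put $R_k=R(\hat f_k)$ and $R_*=\min_kR_k$. With $s_k^2=\sigma^2+\min_{g\in V_k}\|f-g\|^2$, it is classical (Breiman and Freedman (1983)) that

$$\sigma^2+R_k=s_k^2\,\frac{n-1}{n-d_k-1},\tag{1}$$

and that the residual sum of squares from $\nu$ observations is distributed as $s_k^2\chi^2_{\nu-d_k}$.

Let $K_0$ be the largest number of models that have the same dimension, and put

$$L=1+\log K_0 .$$

Thus $L\le1+\log K$, and $L=1$ for nested models. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. Ties in a criterion are broken by the smallest index.

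## 3. Mixing by Selecting on Half-Samples

### 3.1. The algorithm

**Algorithm 1**

- *Step 1.* Draw $n/2$ of the observations at random without replacement.
- *Step 2.* From these observations compute, for each model, the residual sum of squares $RSS_k$ and
$$C_k=\frac{(n-1)\,RSS_k}{(n/2-d_k)(n-d_k-1)} .$$
- *Step 3.* Select the model with the smallest $C_k$.
- *Step 4.* Carry out Steps 1–3 independently $B$ times, and call the selected models $m_1,\dots,m_B$.
- *Step 5.* Average their full-sample estimators: $\bar f=B^{-1}\sum_{b=1}^B\hat f_{m_b}$.

For $B=\infty$, the average is the expectation given the data. Weighting models by selection frequencies goes back to Buckland, Burnham and Augustin (1997), and ARM also averages weights over half-samples before refitting. The point here is Step 2. By (1), $C_k$ is unbiased for the prediction error at sample size $n$, although it is computed from $n/2$ observations. Up to a common constant, $(n/2)\log C_k$ equals $(n/2)\log RSS_k+\frac32d_k+O(d_k^2/n)$.

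### 3.2. A risk bound

We measure the instability of the selection by

$$\Delta=E\|\hat f_{m_1}-\hat f_{m_2}\|^2 .$$

**Condition 2:** $n$ is even, $d_k\le n/8$ for all $k$, and $L\le c_0n$.

**Theorem 1.** *There are absolute constants $c_0>0$ and $C$ such that, under Conditions 1 and 2, for every $2\le B\le\infty$,*

$$R(\bar f)\le R_*-\frac{\Delta}{5}+C(\sigma^2+R_*)\frac{L}{n}.$$

**Remarks.**

1. Two selections suffice. The algorithm has no temperature, prior weights or variance estimate to choose.
2. For nested models the remainder is of order $(\sigma^2+R_*)/n$, however many models there are. The same holds for any list with one model per dimension.
3. When $\Delta$ exceeds a constant multiple of the remainder, $\bar f$ is strictly better than the best candidate. This gives a precise form, for Algorithm 1, to the observation of Yang (2003) and Yuan and Yang (2005) that mixing pays when selection is unstable.

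### 3.3. What cannot be improved

The following lower bounds are standard in form (Tsybakov (2003), Juditsky, Rigollet and Tsybakov (2008)). We record them for the present benchmark.

**Proposition 1.** *Assume Condition 1, with $\sigma=1$, $n\ge3$ and independent standard normal predictors. Let $V_k$ be spanned by the $k$th predictor.*

(i) *If $K=2$, every estimator with values in $V_1\cup V_2$ has $R(\hat f)-R_*\ge0.3/\sqrt n-2/(n-2)$ for some $f$ with $\|f\|\le2$.*

(ii) *If $K\ge8$, every estimator has $R(\hat f)-R_*\ge(\log K)/(32n)-1/(n-2)$ for some $f\in\bigcup_kV_k$.*

So Theorem 1 fails for every rule that selects one model, and the order of its remainder cannot be reduced by any method.

## 4. Bagging AIC and Related Criteria

### 4.1. The role of the penalty

In this section, except in Theorem 3(ii), the design is fixed and $\sigma$ is known. We observe $Y=\mu+\sigma\xi$, where $\xi\sim N(0,I_n)$ and $\mu\in\mathbb R^n$ is arbitrary. The models are subspaces $V_k\subset\mathbb R^n$ with projections $P_k$. The risk is $R(\hat\mu)=E|\hat\mu-\mu|^2$, where $|\cdot|$ is the Euclidean norm. Thus $R_k=|\mu-P_k\mu|^2+\sigma^2d_k$, and again $R_*=\min_kR_k$.

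Let $Y_b^*=Y+\sigma\xi_b$, with independent $\xi_b\sim N(0,I_n)$. This is equivalent to the parametric bootstrap from the full model used by Efron (2014). Let $m_b$ minimize

$$|Y_b^*-P_kY_b^*|^2+\lambda\sigma^2d_k .\tag{2}$$

The choice $\lambda=2$ is AIC (or $C_p$), and $\lambda=\log n$ is BIC. One may refit on the data, or average the bootstrap fits as Breiman and Efron do:

$$\bar\mu_B=\frac1B\sum_{b=1}^BP_{m_b}Y,\qquad\tilde\mu_B=\frac1B\sum_{b=1}^BP_{m_b}Y_b^* .$$

Put $\Delta=E|P_{m_1}Y-P_{m_2}Y|^2$ and, for $\lambda>2$, $\kappa(\lambda)=\max\{\lambda-2,\,1/(\lambda-2)\}$.

**Theorem 2.** *Let $\hat\mu$ be $\bar\mu_B$ with $2\le B\le\infty$, or $\tilde\mu_\infty$.*

(i) *If $\lambda>2$, then for every $n$, $\mu$ and finite list of models,*

$$R(\hat\mu)\le\kappa(\lambda)R_*-\frac\Delta5+C_\lambda\sigma^2L .$$

(ii) *Suppose that $\lambda>2$ and $\kappa<\kappa(\lambda)$, or that $\lambda\le2$ and $\kappa<\infty$. Then there is no $C$ such that $R(\hat\mu)\le\kappa R_*+C\sigma^2$ for all $n$ and $\mu$, even for two nested models.*

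The leading constant equals one only for $\lambda=3$. For that penalty, bagging gives remainders of the orders that Leung and Barron (2006) and Bellec and Yang (2020) obtained with purpose-built weights.

### 4.2. AIC is at the point of breakdown

A bootstrap response carries noise of variance $2\sigma^2$ around $\mu$. So AIC's penalty only cancels the expected improvement in fit from a useless variable. In the terminology of Birgé and Massart (2007), the optimal penalty has become the minimal one.

**Theorem 3.** *Let $V_0\subset V_1\subset\dots\subset V_J$, with dimensions increasing by one, and suppose that $V_0$ is correct. There are numbers $p_J$ with*

$$p_J/J\to\tfrac12-2/\pi^2\approx0.297\qquad(J\to\infty)$$

*for which the following hold.*

(i) *In the setting of Section 4.1, AIC applied to $Y$ has risk at most $\sigma^2(d_0+C)$. With $\lambda=2$ and any $1\le B\le\infty$, both $\bar\mu_B$ and $\tilde\mu_B$ have risk at least $\sigma^2p_J$.*

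(ii) *Under Condition 1, fix the distribution, the models and $B<\infty$. Draw $B$ ordinary bootstrap samples of the pairs $(\mathbf X_i,Y_i)$, and minimize $n\log RSS_k+2d_k$ on each. The bagged estimator, with or without refitting, satisfies $\liminf_{n\to\infty}nR(\hat f)\ge\sigma^2p_J$.*

Bagged AIC thus pays a fixed share of the variance of all the superfluous variables, while AIC pays a bounded amount. This offers an explanation of Table 3 in Yang (2003), where the true model is small and bagging hurts AIC. At his sample size $n=50$, the BIC penalty is about 3.9, well above the point of breakdown.

## 5. Concluding Remarks

In the Gaussian models studied here, bagging turns selection into mixing that is optimal in order, provided the criterion on each resample estimates the risk at the original sample size. The reason is simple. A criterion can lose much only if its choice varies, and averaging converts that variation into a larger gain. Using strict convexity of the loss in this way is familiar in aggregation (Audibert (2007), Lecué and Mendelson (2009)). Here resampling supplies the gain, and the candidates are fitted on the same data.

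The results have limits. They concern expected loss, and the constants $c_0$ and $C$ are not evaluated. Theorem 1 uses the Gaussian design both for the identity (1) and for concentration. For the bootstrap of pairs we have proved only the negative result of Theorem 3(ii).

## 6. Proofs

Write $\|\cdot\|_q$ for the $L_q$ norm of a random variable or of the length of a random vector, and $\|\cdot\|_F$ for the Frobenius norm. We use the Gaussian Poincaré inequality in $L_q$ (Pisier (1986)): if $G$ is standard Gaussian and $F$ is locally Lipschitz, then

$$\|F(G)-EF(G)\|_q\le C\sqrt q\,\|\nabla F(G)\|_q,\qquad q\ge2 .\tag{3}$$

Its proof integrates along $G\sin t+G'\cos t$, with $G'$ an independent copy of $G$. It therefore also applies when $F$ is singular on an algebraic set of codimension at least two, which this path almost surely misses.

For orthogonal projections $P,P'$ of ranks $d,d'$, the difference $T=P-P'$ has operator norm at most one, and

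$$\|T\|_F^2=\|(I-P')P\|_F^2+\|(I-P)P'\|_F^2\ge|d-d'| .\tag{4}$$

### 6.1. A general inequality

This subsection covers both resampling schemes. Let $\hat f_k$ be the full-sample fits, $\ell_k$ their squared distances from a fixed target, and $C_k$ the criterion on the first resample. Let $\phi_1,\dots,\phi_K$ be nonrandom points of a Euclidean space such that $\rho(j,k)=|\phi_j-\phi_k|$ satisfies $\rho(j,k)^2\ge|d_j-d_k|$. Then, for every $l$,

$$\sum_ke^{-\rho(k,l)}\le K_0\Big(1+2\sum_{i\ge1}e^{-\sqrt i}\Big)\le5K_0 .\tag{5}$$

Put $q_0=2L+4\max_{j,k}\rho(j,k)$. Let $m_0$ be a copy of $m_1$ that is independent of everything else, and put $S=E\rho(m_1,m_0)^2$.

**Lemma 1.** *Let $Z(j,k,l)$ be functions of the data and the resamples. Suppose that*

$$\|Z(j,k,l)\|_q\le A(\sqrt q\,t+q),\qquad t=\rho(j,l)+\rho(k,l),$$

*for all $j,k,l$ and $2\le q\le q_0$. Then for every $\epsilon>0$,*

$$E|Z(m_1,m_2,m_0)|\le\epsilon S+C_{A,\epsilon}L .$$

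**Proof.** Fix $l$. For each $(j,k)$ take $q=2L+2t$ and $h(j,k)=eA(\sqrt q\,t+q)$. Then

$$h\le\frac\epsilon4t^2+C_{A,\epsilon}L\qquad\text{and}\qquad h\le C_AL(1+t)^2 .$$

It follows that

$$E(|Z|-h)_+\le h^{1-q}E|Z|^q\le he^{-q}\le C_ALe^{-2L}e^{-t}.$$

By (5), the sum of these bounds over $(j,k)$ is at most $C_AL$. Hence $E|Z(m_1,m_2,l)|\le Eh(m_1,m_2)+C_AL$. Average over $l$ with the law of $m_0$, and use $E\{\rho(m_1,m_0)+\rho(m_2,m_0)\}^2\le4S$. ∎

Let $\Gamma_k=EC_k$ and $\Lambda_k=E\ell_k$.

**Lemma 2.** *Suppose that, for all $j,k$ and $2\le q\le q_0$:*

(a) *each of $C_j-C_k$, $\ell_j-\ell_k$ and $|\hat f_j-\hat f_k|^2$ differs from its mean by at most $A\{\sqrt q\,\rho(j,k)+q\}$ in $L_q$;*

(b) *$E|\hat f_j-\hat f_k|^2\ge\rho(j,k)^2/A$.*

*Then $S\le C_A(\Delta+L)$, where $\Delta=E|\hat f_{m_1}-\hat f_{m_2}|^2$, and for every $\epsilon>0$,*

$$E\Gamma_{m_1}\le\min_k\Gamma_k+\epsilon\Delta+C_{A,\epsilon}L,\qquad E\ell_{m_1}\le E\Lambda_{m_1}+\epsilon\Delta+C_{A,\epsilon}L .$$

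**Proof.** Each resample has a mirror image: the complementary half-sample, or $Y-\sigma\xi_1$. Given the data, the two have the same law. Unconditionally they are independent. Let $m_1'$ be the model selected on the mirror image, and write Var for the total variance of a vector. Then

$$\operatorname{Var}E(\phi_{m_1}\mid\text{data})=\operatorname{Var}E\Big(\frac{\phi_{m_1}+\phi_{m_1'}}2\Bigm|\text{data}\Big)\le\tfrac12\operatorname{Var}\phi_{m_1}.$$

Since $m_1$ and $m_2$ are i.i.d. given the data,

$$E\rho(m_1,m_2)^2=2E\operatorname{Var}(\phi_{m_1}\mid\text{data})\ge\operatorname{Var}\phi_{m_1}=S/2 .$$

Apply Lemma 1 to the centered version of $|\hat f_j-\hat f_k|^2$, noting that $\rho(j,k)\le t$. With (b), this gives $\Delta\ge S/(2A)-\epsilon S-C_{A,\epsilon}L$. The choice $\epsilon=1/(4A)$ proves the first claim.

Next, $EC_{m_1}\le\min_k\Gamma_k$, and $E(C_{m_0}-\Gamma_{m_0})=0$ by independence. Therefore

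$$E\Gamma_{m_1}-\min_k\Gamma_k\le E\big|(C_{m_1}-\Gamma_{m_1})-(C_{m_0}-\Gamma_{m_0})\big| .$$

Likewise,

$$E\ell_{m_1}-E\Lambda_{m_1}=E\{(\ell_{m_1}-\Lambda_{m_1})-(\ell_{m_0}-\Lambda_{m_0})\}.$$

Lemma 1 bounds both right sides by $\epsilon S+C_{A,\epsilon}L$. Use the first claim and rescale $\epsilon$. ∎

Finally, expanding the square shows that the expected loss of the average of $B$ fits is

$$E\ell_{m_1}-\frac{B-1}{2B}\,\Delta ,\tag{6}$$

which is at most $E\ell_{m_1}-\Delta/4$ for $2\le B\le\infty$.

### 6.2. Proof of Theorem 1

Identify linear functions of $(\mathbf X,Y)$ with vectors in a Euclidean space, using covariance as the inner product. Let $\theta$ represent $Y$, and let $P_k$ project onto $V_k$. An observation is then a standard Gaussian vector in this space. Take $\ell_k=|\theta-\hat f_k|^2$, so that

$$\Gamma_k=\Lambda_k=\sigma^2+R_k .$$

Rescale so that $\min_k\Lambda_k=1$. By (6), it suffices to show that

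$$E\ell_{m_1}\le1+\Delta/20+CL/n .\tag{7}$$

Since $1\le L\le c_0n$, a small $c_0$ also makes $n$ large. By (1), $s_k^2\ge3/4$ for all $k$.

**Step 1: notation for a pair of models.** Fix models $V,V'$ with projections $P,P'$, and put $T=P-P'$. Work in the span $W$ of $\theta$, $V$ and $V'$, which has dimension at most $n/4+1$. For $\nu\in\{n/2,n\}$, let $G$ be the $\nu\times\dim W$ standard Gaussian data matrix. Put

$$M=G^\top G/\nu,\qquad\omega=\max(\|M\|_{\rm op},\|M^{-1}\|_{\rm op}).$$

For a $\nu\times p$ standard Gaussian matrix and $x>0$,

$$P(\|G\|_{\rm op}>\sqrt\nu+\sqrt p+x)\le e^{-x^2/2},\qquad P(\|G^\dagger\|_{\rm op}>x)\le\Big(\frac{e\sqrt\nu}{(\nu-p+1)x}\Big)^{\nu-p+1}$$

(see Halko, Martinsson and Tropp (2011), Section 10 and Appendix A). Here $p\le3\nu/5$, so $\|\omega\|_q\le C$ for $q\le cn$. By Hölder's inequality, any fixed power of $\omega$ can be absorbed in the $L_q$ bounds below, at the cost of doubling $q$ and decreasing $c$.

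Let $H$ be the inverse of $PMP$ on $V$, extended by zero on $V^\perp$. Then $\|H\|_{\rm op}\le\omega$. Define

$$r=\theta-P\theta,\quad\eta=HMr,\quad u=r-\eta,\quad z=Mu,\quad y=H\eta,\quad w=\eta-My .$$

The least squares fit is $v=P\theta+\eta$, and $u=\theta-v$. Both $z$ and $w$ are orthogonal to $V$. The loss is $|r|^2+|\eta|^2$, and $RSS/\nu=\langle u,Mu\rangle$. Primes denote the same quantities for $V'$.

**Step 2: removing poor models.** Call model $k$ poor if $\Lambda_k>4$. Each $C_k$ is $\Lambda_k$ times a chi-squared variable divided by its degrees of freedom, which are at least $3n/8$. Let $*$ denote a best model. For poor $k$, Chernoff's bound gives

$$P(m_1=k)\le P(C_k\le\Lambda_k^{1/2})+P(C_*\ge\Lambda_k^{1/2})\le2\Lambda_k^{-cn}.$$

Since $|\eta|\le\omega^2|r|$, we have $E\ell_k^4\le C\Lambda_k^4$. Hence

$$E\ell_{m_1}^2\le\sum_k(E\ell_k^4)^{1/2}P(m_1=k)^{1/2}\le CK .$$

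The same bound holds if the poor models are deleted from the list. Deleting them changes $(m_1,m_2)$ with probability at most $4K4^{-cn}$. Also $|\hat f_j-\hat f_k|^2\le2\ell_j+2\ell_k$. By the Cauchy–Schwarz inequality, the deletion changes $E\ell_{m_1}$ and $\Delta$ by at most $CK2^{-cn}$. This is at most $C/n$ for small $c_0$, because $K\le ne^{c_0n}$.

So it suffices to prove (7) when $3/4\le s_k^2\le4$ for all $k$. Take $\phi_k=(\sqrt nP_k\theta,P_k)$, with the Frobenius norm on the second component. For the pair in Step 1, put

$$\delta^2=\rho^2/n=|T\theta|^2+\|T\|_F^2/n .$$

Since $T\theta=r'-r$, we have $\delta\le5$. Thus $q_0\le2L+20\sqrt n\le cn$ for small $c_0$. Below, $2\le q\le cn$.

**Step 3: the action of $T$.** Under a perturbation $dG$ of the data,

$$\|dM\|_{\rm op}\le2\sqrt{\omega/\nu}\,\|dG\|_F,\qquad dH=-H\,dM\,H .\tag{8}$$

Let $\Phi$ be any of $\eta,u,z,y,w$. It is a sum of products of boundedly many factors $M$ and $H$, applied to $r$. So $|\Phi|\le C\omega^C$, and its derivative in $G$ has operator norm at most $C\omega^C/\sqrt n$.

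Let $O$ be the orthogonal map that fixes $r$ and equals $-I$ on $r^\perp$. It commutes with $P$. Replacing $G$ by $GO$ preserves the law of $G$ and replaces $\Phi$ by $O\Phi$. Hence $E\Phi$ is a multiple of $r$, with a bounded coefficient. Moreover,

$$|Tr|=|P'r|=|P'(r-r')|\le|T\theta| ,$$

so $|T\,E\Phi|\le C\delta$. Applying (3) with $q=2$ to each coordinate of $T\Phi$ gives $E|T(\Phi-E\Phi)|^2\le C\|T\|_F^2/n$. Thus $E|T\Phi|\le C\delta$. Applying (3) to $|T\Phi|$ now yields

$$\|T\Phi\|_q\le C(\delta+\sqrt{q/n}).\tag{9}$$

**Step 4: comparing the two fits.** For $x,x'\in W$, we claim that

$$|Hx-H'x'|\le2\omega^2\big(|x-x'|+|THx|+|T(x-MHx)|\big).\tag{10}$$

To see this, put $g=P'Hx-H'x'\in V'$. Then $Hx-H'x'=g+THx$. Since $x-MHx\perp V$ and $x'-MH'x'\perp V'$,

$$P'Mg=P'(x-x')+T(x-MHx)-P'MTHx .$$

Now (10) follows from $|g|\le\omega|P'Mg|$.

First take $x=x'=M\theta$. Then $Hx=v$ and $x-MHx=z$. Also $Tv=T\theta-Tr+T\eta$, so (9) and (10) bound $v-v'$. Next take $x=\eta$ and $x'=\eta'$. Then $Hx=y$, $x-MHx=w$ and $|\eta-\eta'|\le|v-v'|+|T\theta|$. Together these give

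$$\|v-v'\|_q+\|y-y'\|_q\le C(\delta+\sqrt{q/n}).\tag{11}$$

**Step 5: the hypotheses of Lemma 2.** From (8), $d\eta=H\,dM\,u$. Since $Mu\perp V$, it follows that

$$d|\eta|^2=2\langle y,dM\,u\rangle,\qquad d\langle u,Mu\rangle=\langle u,dM\,u\rangle .$$

Recall that $u-u'=v'-v$. For $\nu=n$, the gradient of the difference of the two losses therefore has length at most

$$C\omega^Cn^{-1/2}(|v-v'|+|y-y'|).$$

The gradient of $|v-v'|^2$ has length at most $C\omega^Cn^{-1/2}|v-v'|$.

For $\nu=n/2$, the criterion is $a(d)\langle u,Mu\rangle$, where

$$a(d)=\frac{(n/2)(n-1)}{(n/2-d)(n-d-1)} .$$

We have $a(d)\le C$ and, by (4), $|a(d)-a(d')|\le C|d-d'|/n\le C\delta^2\le C\delta$. So the gradient of the difference of the two criteria has length at most $C\omega^Cn^{-1/2}(|v-v'|+\delta)$.

By (3) and (11), each of these three quantities differs from its mean in $L_q$ by at most

$$C\sqrt{q/n}\,(\delta+\sqrt{q/n})=C(\sqrt q\,\rho+q)/n .$$

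It remains to check (b), for which $\nu=n$. The vector $Gr$ is independent of $GP$, so $\eta$ has mean zero and covariance $|r|^2P/(n-d-1)$. Hence $E|v-v'|^2\ge|T\theta|^2$, and

$$E|v-v'|^2\ge E|(I-P')v|^2\ge\frac3{4n}\|(I-P')P\|_F^2 .$$

Add these two bounds to the one obtained by exchanging $V$ and $V'$. By (4), $E|v-v'|^2\ge\delta^2/4$.

Thus Lemma 2 applies, with an absolute $A$, after multiplying the losses and criteria by $n$ and the fits by $\sqrt n$. Since $\Gamma_k=\Lambda_k$, its two inequalities give $E\ell_{m_1}\le1+2\epsilon\Delta+C_\epsilon L/n$. Taking $\epsilon=1/40$ proves (7). ∎

### 6.3. Proof of Proposition 1

(i) Let $f_\pm(\mathbf x)=(1\pm t)x_1+(1\mp t)x_2$, with $t=1/(4\sqrt n)$. The Kullback–Leibler divergence between the two sample distributions is $1/4$. By Pinsker's inequality, under one of them the model with the larger approximation error is chosen with probability at least $0.3$. The risk is then at least $(1-t)^2+0.3\cdot4t$. By (1), $R_*\le(1-t)^2+2/(n-2)$.

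(ii) Let $f_k(\mathbf x)=ax_k$, with $a^2=(\log K)/(8n)$. The pairwise divergences are $(\log K)/8$. By Fano's inequality, for some $k$ the loss is at least $a^2/2$ with probability at least $1/2$. Under $f_k$, $R_*\le1/(n-2)$. ∎

### 6.4. Proof of Theorem 2

Take $\sigma=1$, and put $\gamma=\lambda-2$.

(i) Let $\phi_k=(P_k\mu,P_k)$ and $T=P_j-P_k$. Then

$$\rho(j,k)^2=|T\mu|^2+\|T\|_F^2=E|TY|^2 ,$$

which gives (b) of Lemma 2. Up to additive constants, the three quantities in (a) are $-Y_1^{*\top}TY_1^*$, $\xi^\top T\xi$ and $|TY|^2$. By (3),

$$\|D\xi\|_q\le\|D\|_F+C\sqrt q\qquad\text{whenever }\|D\|_{\rm op}\le1 .\tag{12}$$

So all three gradients have $L_q$ norm at most $C\{\rho(j,k)+\sqrt q\}$, and (3) gives (a).

The mean of (2) is $\Gamma_k=|\mu-P_k\mu|^2+\gamma d_k+2n$. Hence

$$R_k\le\max(1,1/\gamma)(\Gamma_k-2n),\qquad\Gamma_k-2n\le\max(1,\gamma)R_k .$$

Lemma 2, with $\epsilon$ small in terms of $\gamma$, gives

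$$E\ell_{m_1}\le\kappa(\lambda)R_*+\Delta/20+C_\lambda L .$$

By (6), this proves (i) for $\bar\mu_B$.

For $\tilde\mu_\infty$, conditional independence of the two resamples gives

$$R(\tilde\mu_\infty)=R(\bar\mu_\infty)+E\big\langle P_{m_1}\xi_1,\ 2(P_{m_2}Y-\mu)+P_{m_2}\xi_2\big\rangle .$$

The last expectation vanishes if $m_1$ is replaced by $m_0$, because $\xi_1$ is independent of $(m_0,Y,\xi_2)$. It therefore equals $EZ(m_1,m_2,m_0)$, where

$$Z(j,k,l)=\big\langle\xi_1,\ (P_j-P_l)\{P_k(2\xi+\xi_2)-2(I-P_k)\mu\}\big\rangle .$$

Note that

$$(P_j-P_l)(I-P_k)\mu=P_j(P_j-P_k)\mu-P_l(P_l-P_k)\mu .$$

This vector has length at most $2t$, with $t$ as in Lemma 1. Conditioning on $(\xi,\xi_2)$ and using (12), we get $\|Z\|_q\le C\sqrt q\,(t+\sqrt q)$. By Lemmas 1 and 2, the extra term is at most $\Delta/4+CL$. For $B=\infty$, (6) subtracts $\Delta/2$, which absorbs it.

(ii) Take the models $\{0\}$ and $\mathbb R^n$, and let $|\mu|^2=an$ with $a>0$. Then $R_*=n\min(a,1)$. The larger model is selected when $|Y_b^*|^2>\lambda n$, and $|Y_b^*|^2/n\to a+2$ in probability, with bounded moments.

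If $a<\gamma$, it follows that $E|\hat\mu|^2=o(n)$, so $R(\hat\mu)/n\to a$. If $a>\gamma$, then $E|\hat\mu-Y|^2=o(n)$, so $R(\hat\mu)/n\to1$.

For $\gamma\ge1$, let $a\uparrow\gamma$; the limiting ratio $R(\hat\mu)/R_*$ tends to $\gamma$. For $0<\gamma<1$, let $a\downarrow\gamma$; it tends to $1/\gamma$. For $\gamma\le0$, let $a\downarrow0$; it tends to infinity. In each case $R_*\to\infty$ with $n$, so the additive constant has no effect. ∎

### 6.5. Proof of Theorem 3

(i) Take $\sigma=1$. Let $e_i$ be a unit vector in $V_i$ orthogonal to $V_{i-1}$, and put $\zeta_i=\langle\xi,e_i\rangle$. AIC applied to $Y$ can select model $k\ge1$ only if $\sum_{i\le k}\zeta_i^2\ge2k$. Its risk is therefore at most

$$d_0+\sum_{k\ge1}E\big[\chi_k^2\,1\{\chi_k^2\ge2k\}\big]\le d_0+C .$$

On the first resample, the variables $x_i=\langle Y_1^*,e_i\rangle$ are independent $N(0,2)$. The index $m_1$ is the location of the maximum of the centered random walk $\sum_{i\le k}(x_i^2-2)$, $0\le k\le J$. Define

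$$p_J=\sum_{i=1}^JP(m_1\ge i)^2 .$$

By Donsker's theorem and the arcsine law for the location of the Brownian maximum,

$$\frac{p_J}J\to\int_0^1\Big(1-\frac2\pi\arcsin\sqrt t\Big)^2dt=\frac12-\frac2{\pi^2}.$$

(Woodroofe (1982) used random walks in this way to study AIC without resampling.)

Let $\hat\mu$ be either bagged estimator. Since $\langle\mu,e_i\rangle=0$, the Cauchy–Schwarz inequality gives

$$R(\hat\mu)\ge\sum_iE\langle\hat\mu,e_i\rangle^2\ge\sum_i\big(E\,\zeta_i\langle\hat\mu,e_i\rangle\big)^2 .$$

Given $x=(x_1,\dots,x_J)$, the law of $\zeta_i$ is $N(x_i/2,1/2)$. Hence

$$E\,\zeta_i\langle\hat\mu,e_i\rangle=E\big[\psi(x_i^2)\,1\{m_1\ge i\}\big],$$

where $\psi(s)=s/4+1/2$ for $\bar\mu_B$ and $\psi(s)=s/2$ for $\tilde\mu_B$. In both cases $E\psi(x_i^2)=1$. With the other coordinates fixed, both factors are nondecreasing in $x_i^2$. So the expectation is at least $P(m_1\ge i)$, and $R(\hat\mu)\ge p_J$.

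(ii) Choose a basis of $V_J$ that is orthonormal in $L_2(P_{\mathbf X})$ and respects the nesting. Let $\mathbf U_i$ be its value at $\mathbf X_i$. Consider the score $(\sigma\sqrt n)^{-1}\sum_i\mathbf U_i\varepsilon_i$ on the sample and on the $B$ resamples. By the bootstrap central limit theorem (Bickel and Freedman (1981)), these scores converge jointly in law to $(\xi,\xi+\xi_1,\dots,\xi+\xi_B)$, where $\xi,\xi_1,\dots,\xi_B$ are independent standard Gaussian vectors.

All the sample Gram matrices converge in probability to the identity, and every $RSS_k/n$ converges to $\sigma^2$. Thus the differences of the AIC values converge jointly to those of (2) with $\lambda=2$ and $\sigma=1$. Ties have probability zero in the limit. Consequently $\sqrt n(\hat f-f)/\sigma$ converges in law to the error of the corresponding estimator in (i). Fatou's lemma completes the proof. ∎
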